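# Fractional Powers under Power-Law Tails: A Completeness Criterion and Exact Capture Rates for Rational Scores

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zabolotnii proved that the functions $1,|x|^a,\operatorname{sgn}(x)|x|^a$, $a\in A$, are complete in $L^2$ of a symmetric law of tail index $\alpha$ when $A$ accumulates inside $(0,\alpha/2)$. He left open the non-symmetric case, accumulation at the boundary, and the rate of convergence. We address all three. Suppose that the dominant tail is $x^{-\alpha}e^{O(\omega(\log x))}$, where $\omega$ is non-decreasing and $\int^\infty\omega(u)u^{-3/2}du<\infty$. Suppose also that $\inf A>0$ or that some negative moment is finite. Then the system is complete *if and only if* $\sum_{a\in A}(\alpha/2-a)=\infty$. No symmetry, density or regular variation is required. Among regularly growing $\omega$, the integral condition is sharp for both implications. For densities comparable to $(1+|x|)^{-\alpha-1}$ and bounded rational targets with simple poles, we determine the uncaptured fraction up to constants for *every* exponent set. For the Student location score the efficiency loss is asymptotic to $K_\alpha N^{-(\alpha+1)/2}$, where $N=\sum_{a\in A}\sin\frac{\pi(2a+1)}{\alpha+1}$. The Cauchy constant is $K_1=4/\pi^2$.

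**Keywords:** Captured fraction; fractional powers; Müntz–Szász theorem; heavy tails; asymptotic relative efficiency.

**Mathematics Subject Classification (2020):** 41A30 (primary); 41A25; 30B60; 62F12.

## 1 Introduction

Under a heavy-tailed law only finitely many monomials are square-integrable, but a whole interval of fractional powers remains available. Zabolotnii [14] builds estimators and tests on these powers and measures their quality by the fraction of a target that their span captures. When the target is the score, this fraction is the asymptotic relative efficiency.

The completeness theorem [14, Theorem 3] says that the captured fraction tends to one if the law is symmetric and the exponents have an interior accumulation point. It gives no necessary condition and no rate. Section 9 of that paper lists the rate, the non-symmetric case and boundary accumulation as open.

**Thesis.** For power-law tails, completeness and its rate both depend on a weighted count of the exponents. An exponent near $\alpha/2$ counts in proportion to its distance from $\alpha/2$. Under the tail and origin conditions of Definition 2, the system is complete exactly when this count is infinite. For power-law densities and bounded rational targets with simple poles, the uncaptured fraction is comparable to an explicit negative power of the count.

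**Relation to prior work (stated up front).** For a density comparable to $(1+|x|)^{-\alpha-1}$, the criterion can be deduced from Szász's theorem [13]. Its sufficiency half, for general tails, is a Laplace-transform form of the Hayman–Korenblum theorem on radial zeros [4]. The main additions here are necessity for arbitrary laws subject only to tail bounds, and matching upper and lower rates that are uniform in the exponent set.

**Contributions.**

C1. *A criterion.* Under Definition 2, completeness is equivalent to $\sum_{a\in A}(\alpha/2-a)=\infty$. The law may be skewed, discrete or singular (Theorem 1).

C2. *Its range of validity.* For regularly growing $\omega$ with a divergent integral, lighter tails destroy necessity and heavier densities destroy sufficiency (Theorem 2). For density corrections $\exp(\pm(\log|x|)^\eta)$ the threshold is $\eta=1/2$ (Corollary 1).

C3. *The rate.* For power-law densities and bounded rational targets with simple poles we give two-sided bounds. For Student scores we give an asymptotic equivalent (Theorem 3).

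C4. *Optimal exponents.* For Student laws, asymptotically optimal exponents in $(-1/2,\alpha/2)$ concentrate at $(\alpha-1)/4$. An equispaced grid loses an explicit constant factor (Corollary 2).

## 2 Related work

**Müntz–Szász theorems.** The exponentials $e^{-\lambda t}$ with $\operatorname{Re}\lambda>0$ are complete in $L^2(0,\infty)$ exactly when $\sum\operatorname{Re}\lambda/(1+|\lambda|^2)=\infty$ [2, 13]. Sedletskii [11, 12] studies this problem with power weights in $t$, which correspond here to densities with a power of $\log x$ as correction. Horváth [6] gives separate necessary and sufficient conditions for weighted half-lines. Zikkos [15] treats weights on bounded sets with exponents tending to infinity. Our exponents stay bounded, and our measure need not have a density.

**Radial zeros and quasi-analyticity.** Hayman and Korenblum [4] consider analytic functions in the disc with $\log|f(z)|<k(|z|)$. The positive zeros of all such functions satisfy the Blaschke condition exactly when $\int_0^1\sqrt{k(r)/(1-r)}\,dr<\infty$. Theorem 2(b) is a counterpart of their converse, and Theorem 2(a) adapts Carleman's argument for the Stieltjes moment problem. The multipliers in §4 are of the kind familiar from the theory of the logarithmic integral [8]. Lemma 3 is in the tradition of the Clarkson–Erdős estimates [3].

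**Approximation with exponential weights.** In the variable $\log x$, a power-law density becomes a two-sided exponential weight. Lubinsky [9] and Bizeul and Klartag [1] obtain logarithmic rates of *polynomial* approximation over smoothness classes for such a weight. The comparison with the hyperbolic secant and the conformal mapping of a strip, both used in §5, appear in [1]. Frequency-by-frequency error bounds also appear in Koehler and Wu [7]. Polynomials in $\log x$ correspond to coalescing exponents. We treat arbitrary real exponents and obtain asymptotics for individual targets.

## 3 The fractional system

Let $X$ have law $\nu$, let $\alpha>0$, and put $s=\alpha/2$. Throughout, $\mathbb E|X|^q<\infty$ for $0<q<\alpha$. The letter $C$ denotes constants that may change from line to line, and $\asymp$ denotes two-sided comparison up to constants.

**Definition 1** (Span and captured fraction). *For $A\subset(0,s)$ let*
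$$V(A)=\operatorname{span}\{1,\ |x|^a,\ \operatorname{sgn}(x)|x|^a:\ a\in A\}.$$
*We call $A$ complete if $V(A)$ is dense in $L^2(\nu)$. For non-constant $z\in L^2(\nu)$, the captured fraction of [14] is*
$$\kappa_A(z)=1-\frac{\operatorname{dist}^2(z,V(A))}{\operatorname{Var}_\nu z}.$$

**Definition 2** (Tail and origin conditions).

**(T)** *There is a non-decreasing $\omega:[0,\infty)\to[0,\infty)$ with $\int_1^\infty\omega(u)u^{-3/2}du<\infty$ such that, possibly after replacing $X$ by $-X$,*
$$x^{-\alpha}e^{-\omega(\log x)}\le \mathbb P(X>x)\le\mathbb P(|X|>x)\le x^{-\alpha}e^{\omega(\log x)},\qquad x\ge1 .$$

**(O)** *Either $\inf A>0$, or $\mathbb E[|X|^{-\epsilon};X\ne0]<\infty$ for some $\epsilon>0$.*

Condition (T) covers Student, Pareto, Zipf, St. Petersburg and non-Gaussian stable laws. It allows any power of $\log x$ as a correction, and the other tail may be arbitrarily light. Condition (O) deals with the endpoint $a=0$. It holds whenever $\nu$ has a bounded density near the origin.

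Write $\nu_+$ for the restriction of $\nu$ to $(0,\infty)$, and $\mu$ for the image of $\nu_+$ under $\log$. For $f\in L^2(\nu_+)$ put
$$F(\lambda)=\int f(x)\,x^{s-\lambda}\,d\nu_+(x).\tag{1}$$

**Lemma 1** (Half-line reduction). *The function $F$ is holomorphic for $0<\operatorname{Re}\lambda<s$. Suppose that, for both $X$ and $-X$, every such $F$ vanishing on $s-A$ vanishes identically. Then $A$ is complete. In particular, $A$ is complete if it accumulates in $(0,s)$, or if it accumulates at $0$ and (O) holds.*

*Proof.* Holomorphy follows from Cauchy–Schwarz and the moment assumption. On a vertical line, $F$ is the Fourier transform of a finite measure in the variable $\log x$, so $F\equiv0$ forces $f=0$. The hypothesis therefore makes the powers $|x|^a$ complete on each open half-line. The space $V(A)$ contains $|x|^a\mathbf 1_{\{\pm x>0\}}$, and the constant accounts for a possible atom at $0$.

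The last assertions follow from the identity theorem. A finite moment of order $-\epsilon$ extends $F$ to $0<\operatorname{Re}\lambda<s+\epsilon/2$, which makes $\lambda=s$ an interior point. □

This is the argument of [14], run on each half-line as suggested there. The case it leaves undecided is $a\to s$, for which we first regularize $\omega$.

**Lemma 2** (Regularization). *In (T) we may take $\omega$ continuous and concave, with $\omega(u)\ge1+u^{1/4}$. Then $\Omega(r)=\omega(r^2)$ satisfies*
$$\Omega(r)=o(r),\qquad\Omega(4r)\le16\,\Omega(r),\qquad\int_1^\infty \frac{d\Omega(r)}r<\infty .$$
*Moreover,*
$$\int_0^\infty e^{\omega(t)-t\operatorname{Re}(1/w)}\,dt\le Ce^{2\Omega(|w|)}\qquad\text{whenever }\operatorname{Re}w\ge2\Omega(|w|).\tag2$$

*Proof.* Let $\omega_0$ be the right-continuous version of the given function, and set
$$\omega(u)=1+u^{1/4}+\omega_0(1)+\int_{(1,\infty)}\min(1,u/t)\,d\omega_0(t).$$
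This is a continuous, concave, non-decreasing majorant of $\omega_0$. It satisfies the integral condition because $\int_1^\infty\min(1,u/t)u^{-3/2}du\le4t^{-1/2}$ and $\int_1^\infty t^{-1/2}d\omega_0(t)<\infty$.

Thus $\int_1^\infty\Omega(r)r^{-2}dr<\infty$. The three properties of $\Omega$ follow from monotonicity, concavity and integration by parts, respectively.

For (2), put $r=|w|$. Concavity and monotonicity give $\omega(t)\le\Omega(r)(1+t/r^2)$, while $\operatorname{Re}(1/w)\ge2\Omega(r)/r^2$. The integral is therefore at most $r^2e^{\Omega(r)}$. Finally, $r^2\le Ce^{\Omega(r)}$ because $\Omega(r)\ge\sqrt r$. □

## 4 Completeness: the criterion

**Theorem 1** (Completeness criterion). *Assume (T) and (O). A set $A\subset(0,\alpha/2)$ is complete in $L^2(\nu)$ if and only if*
$$\sum_{a\in A}\Big(\frac\alpha2-a\Big)=\infty .$$
*If the sum is finite, the closure of $V(A)$ has infinite codimension.*

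In §4.1–§4.2, $\omega$ is as in Lemma 2. Fix $\rho\ge2$ so large that
$$4\Omega(r)\le r\quad(r\ge\rho/2),\qquad\int_\rho^\infty\frac{d\Omega(r)}r\le\frac1{128}.\tag3$$

### 4.1 Sufficiency

*Proof of Theorem 1, sufficiency.* By Lemma 1 we may assume that $\Lambda=s-A$ is a sequence tending to $0$, with $\sum\lambda=\infty$. Let $F$ in (1) vanish on $\Lambda$. Cauchy–Schwarz and the upper tail bound give
$$|F(\lambda)|^2\le\|f\|^2\Big(1+\alpha\int_0^\infty e^{\omega(t)-2t\operatorname{Re}\lambda}\,dt\Big).$$
By (2),
$$|F(1/w)|\le Ce^{\Omega(|w|)}\qquad\text{if }\operatorname{Re}w>1/s\text{ and }\operatorname{Re}w\ge2\Omega(|w|).\tag4$$

We map a half-plane into this region. For $\operatorname{Re}\zeta>0$ put
$$q(\zeta)=64\int_\rho^\infty\frac{\zeta}{\zeta+r}\,d\Omega(r).$$
The integrand has modulus at most $|\zeta|/r$. Its real part is positive, and is at least $1/2$ when $r\le|\zeta|$. Hence
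$$|q(\zeta)|\le|\zeta|,\qquad \operatorname{Re}q(\zeta)\ge32\max\{0,\ \Omega(|\zeta|)-\Omega(\rho)\}.$$
Choose $c_0>1/s$ with $c_0\ge2\Omega(2c_0)+32\Omega(\rho)$, and set $w(\zeta)=c_0+\zeta+q(\zeta)$. Since $|w|\le\max(2c_0,4|\zeta|)$,
$$\Omega(|w|)\le\Omega(2c_0)+16\,\Omega(|\zeta|)\le\tfrac12\big(c_0+\operatorname{Re}q(\zeta)\big)\le\tfrac12\operatorname{Re}w .$$
By (4), the function $F(1/w(\zeta))e^{-q(\zeta)}$ is bounded and holomorphic in the right half-plane.

On the positive axis $w(\zeta)$ increases continuously from $c_0$ to $\infty$, and $w(\zeta)\ge\zeta$. Every sufficiently small $\lambda\in\Lambda$ therefore produces a zero $\zeta_\lambda\le1/\lambda$. These zeros tend to infinity and $\sum1/\zeta_\lambda=\infty$, which violates the Blaschke condition. Hence $F\equiv0$. Only the upper bound in (T) was used, so the argument also applies to $-X$. □

### 4.2 Necessity

A singular $\nu$ cannot be compared pointwise with a weight. Instead we show that exponential sums with summable exponents vary slowly near their weighted maximum, so that the tail mass of $\nu$ detects them wherever that mass is placed.

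In the next two lemmas $\Lambda\subset(0,1/\rho]$ satisfies $\sum_{\lambda\in\Lambda}\lambda\le1/16$. We write $P(t)=\sum c_\lambda e^{-\lambda t}$ for a finite sum with exponents in $\Lambda$, and
$$\|P\|_*=\sup_{t\ge0}|P(t)|e^{-\omega(t)} .$$

**Lemma 3** (Coefficients and growth). *With constants independent of $P$:*

(i) *$|c_\lambda|\le C_\lambda\|P\|_*$ for each $\lambda\in\Lambda$;*

(ii) *$|P(v)|\le Ce^{|v|}\|P\|_*$ for all $v\in\mathbb C$;*

(iii) *$|P(v)|\le Ce^{3\sqrt{1+|v|}}\,\|P\|_*$ for $|\arg v|\le\pi/6$.*

*Proof.* Normalize $\|P\|_*=1$. With sum and product over the exponents of $P$, put
$$L(w)=\sum\frac{c_\lambda w}{1+\lambda w},\qquad B(w)=\prod\frac{1+\lambda w}{1-\lambda w},\qquad R=LB.$$
Let $G=\{w:\operatorname{Re}w<2\Omega(|w|)\}$. Outside $G$ we have $L(w)=\int_0^\infty P(t)e^{-t/w}dt$, so (2) gives
$$|L(w)|\le Ce^{2\Omega(|w|)},\qquad w\notin G.\tag5$$

By (3), each $w\in\overline G$ satisfies $|w|\le\rho/2$ or $\operatorname{Re}w\le|w|/2$. Consequently
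$$|w-r|\ge r/2\qquad(w\in\overline G,\ r\ge\rho).\tag6$$
In particular $|1-\lambda w|\ge1/2$ on $\overline G$. The rational function $R$ can have poles only at the points $1/\lambda$ and is finite at infinity, so it is bounded on $\overline G$. On $\partial G$,
$$\log|B(w)|=\frac12\sum\log\Big(1+\frac{4\lambda\operatorname{Re}w}{|1-\lambda w|^2}\Big)\le8\operatorname{Re}w\sum\lambda\le\Omega(|w|).$$
Hence $|R|\le Ce^{3\Omega(|w|)}$ on $\partial G$.

Now set
$$q_1(w)=\int_\rho^\infty\frac{w}{w-r}\,d\Omega(r),\qquad w\in\overline G.$$
The real part of the integrand is $(|w|^2-r\operatorname{Re}w)/|w-r|^2$. It is at least $1/8$ for $\rho\le r\le|w|$. By (6), it is at least $-8\Omega(|w|)/r$ for all $r\ge\rho$. With (3) and (6) we obtain
$$\operatorname{Re}q_1(w)\ge\frac{\Omega(|w|)}{16}-\frac{\Omega(\rho)}8,\qquad|q_1(w)|\le\frac{|w|}{64}.$$
Thus $R(w)e^{-48q_1(w)}$ is bounded on $\partial G$ by a constant independent of $P$, and tends to zero at infinity in $G$. The maximum principle yields
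$$|R(w)|\le Ce^{|w|},\qquad w\in G.\tag7$$

At the point $-1/\lambda\in G$,
$$R(-1/\lambda)=-\frac{c_\lambda}{2\lambda}\prod_{\lambda'\ne\lambda}\frac{\lambda-\lambda'}{\lambda+\lambda'}.$$
The modulus of this finite product is at least that of the product over all of $\Lambda\setminus\{\lambda\}$, which is positive by summability. This proves (i).

Let $\Delta=\{|w|\le1\}\cup\{|\arg w|\le2\pi/3\}$. On $\Delta$ we have $|1+\lambda w|\ge1/2$, so
$$|B(w)|^{-1}\le\prod(1+4\lambda|w|)\le e^{|w|}.$$
Together with (5) and (7), this gives $|L(w)|\le Ce^{2|w|}$ on $\Delta$.

For $0<\delta\le1$ let $\Gamma_\delta$ be the boundary of $\{|\xi|<\delta\}\cup\{|\xi|<1,\ |\arg\xi|>2\pi/3\}$. It encloses every $-\lambda$, and its points satisfy $1/\xi\in\Delta$. Since $L(1/\xi)=\sum c_\lambda/(\xi+\lambda)$,
$$P(v)=\frac1{2\pi i}\int_{\Gamma_\delta}L(1/\xi)e^{\xi v}\,d\xi .$$
Taking $\delta=1$ gives (ii). If $|\arg v|\le\pi/6$, then $\operatorname{Re}(\xi v)\le\delta|v|$ on $\Gamma_\delta$, so $|P(v)|\le Ce^{2/\delta+\delta|v|}$. Taking $\delta=(1+|v|)^{-1/2}$ gives (iii). □

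**Lemma 4** (Sampling by the tail). *There is a finite set $Z\subset[0,\infty)$ such that every $P$ vanishing on $Z$ satisfies*
$$\|P\|_*\le3\,\|x^sP(\log x)\|_{L^2(\nu_+)}.$$

*Proof.* Normalize $\|P\|_*=1$, and let $u$ be a point where the supremum is attained. Suppose first that $u\ge u_0$, where $u_0$ is a large constant independent of $P$.

Let $k\in[0,\omega(u)/u]$ be the slope of a supporting line of $\omega$ at $u$, and put
$$\varphi(v)=P(v)e^{-\omega(u)-k(v-u)}.$$
Then $|\varphi(u)|=1$, and concavity gives $|\varphi|\le1$ on $[0,\infty)$. By Lemma 3(iii), $\log|\varphi|\le C\sqrt u$ on the disc $|v-u|\le u/2$.

In the upper and lower halves of this disc, the semicircle has harmonic measure at most $C|v-u|/u$ at $v$. The two-constants theorem therefore gives $|\varphi|\le C$ for $|v-u|\le\sqrt u$. By Cauchy's estimate, $|\varphi'|\le C/\sqrt u$ for $|v-u|\le\sqrt u/2$.

Put $h=(3\omega(u)+1)/\alpha$, which is $o(\sqrt u)$. For $u_0$ large we obtain $|\varphi|\ge1/2$ on $[u,u+h]$, and hence $|P|\ge e^{\omega(u)}/2$ there. Also $\omega(u+h)\le2\omega(u)$, so (T) gives
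$$\mu((u,u+h])\ge e^{-\alpha u-\omega(u)}-e^{-\alpha(u+h)+2\omega(u)}\ge\tfrac12e^{-\alpha u-\omega(u)}.$$
It follows that
$$\|x^sP(\log x)\|^2_{L^2(\nu_+)}=\int|P(t)|^2e^{\alpha t}\,d\mu(t)\ge\tfrac18 .$$

It remains to exclude $u<u_0$. Lemma 3(ii) gives $|P'|\le C_1$ on $[0,u_0]$. Let $Z$ be a finite $1/(2C_1)$-net of this interval. If $P$ vanishes on $Z$, then $|P|\le1/2$ on $[0,u_0]$, so the supremum is not attained there. □

*Proof of Theorem 1, necessity.* Suppose $\sum(s-a)<\infty$. Remove finitely many points from $s-A$ to obtain $\Lambda_1$, and choose an infinite set $\Lambda_2$ disjoint from it, so that $\Lambda=\Lambda_1\cup\Lambda_2$ meets the assumptions of Lemmas 3 and 4.

Let $E_j\subset L^2(\nu_+)$ consist of the functions $x^sP(\log x)$ for which $P$ has exponents in $\Lambda_j$ and vanishes on $Z$. By the two lemmas, each coefficient $c_\lambda$ is a well-defined bounded functional on $E_1+E_2$. The coefficients indexed by $\Lambda_2$ vanish on $E_1$ and separate the points of $E_2$. Hence $E_2\cap\overline{E_1}=\{0\}$.

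Since $Z$ is finite, $E_2$ is infinite-dimensional, so $\overline{E_1}$ has infinite codimension. The restriction of $V(A)$ to $(0,\infty)$ is the sum of $E_1$ and a finite-dimensional space. Its orthogonal complement in $L^2(\nu_+)$ is therefore infinite-dimensional. Extending the elements of this complement by zero finishes the proof. □

### 4.3 Sharpness of the tail condition

**Theorem 2** (Failure beyond the integral condition). *Let $\omega>0$ on $[1,\infty)$, with $\omega(u)u^{-1/4}$ non-decreasing, $\omega(u)u^{-1/2}$ non-increasing, and $\int_1^\infty\omega(u)u^{-3/2}du=\infty$.*

(a) *If $\mathbb P(|X|>x)\le Cx^{-\alpha}e^{-\omega(\log x)}$ for large $x$, then every infinite $A\subset(0,s)$ satisfying (O) is complete.*

(b) *If $\nu$ dominates a positive multiple of $x^{-\alpha-1}e^{\omega(\log x)}dx$ on some half-line $[x_0,\infty)$, then there is an incomplete $A\subset(0,s)$ with $\inf A>0$ and $\sum(s-a)=\infty$.*

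*Proof.* Put $\Omega(t)=\omega(t^2)$. Then $\Omega$ is continuous, $\Omega(t)/\sqrt t$ is non-decreasing, $\Omega(t)/t$ is non-increasing, and $\int_1^\infty\Omega(t)t^{-2}dt=\infty$. For any $b>0$, the solutions $t_n$ of $\Omega(t_n)=bn$ exist for large $n$ and have counting function $\Omega/b+O(1)$. Hence
$$\sum_n1/t_n=\infty.\tag8$$

*(a)* By Lemma 1 it suffices to consider $F$ vanishing on a sequence $\lambda_n\downarrow0$. Write
$$F(\lambda)=\int e^{-\lambda u}d\chi(u),\qquad d\chi=f(e^u)e^{su}d\mu.$$
Cauchy–Schwarz gives $|\chi|([k,k+1))\le Ce^{-\omega(k)/2}$ for $k\ge1$. Thus $F$ is smooth on $[0,s)$. Its zeros accumulate at $0$, so $\int u^n d\chi=0$ for every $n\ge0$.

For real $y$ put $\Phi(y)=\int\cos(y\sqrt u)\,d\chi(u)$, where the integrand is $\cosh(y\sqrt{|u|})$ for $u<0$. This function is smooth, and all its derivatives vanish at $0$. Estimating the two half-lines separately gives, for $|y|\le Y$ and $n\ge1$,
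$$|\Phi^{(n)}(y)|\le C_Y^{\,n+1}\Big(n^{n/2}+\sup_{t\ge1}t^ne^{-\Omega(t)/4}\Big).$$

Define $t_n$ by $\Omega(t_n)=8n$. For $t\ge t_n$ we have $\Omega(t)/4\ge2n\sqrt{t/t_n}\ge n\log(t/t_n)$, so the supremum is at most $t_n^n$. Also $t_n\ge8n/\Omega(1)$. After enlarging $C_Y$, therefore, $|\Phi^{(n)}|\le C_Y^{\,n+1}t_n^n$ for large $n$.

By the Denjoy–Carleman theorem [5, §1.3], a function with such bounds, where $t_n$ increases and (8) holds, vanishes identically if all its derivatives vanish at a point. So $\Phi\equiv0$. For $0<\lambda<s$, Fubini's theorem now gives
$$F(\lambda)=(4\pi\lambda)^{-1/2}\int\Phi(y)e^{-y^2/(4\lambda)}dy=0 .$$
The same argument applies to $-X$.

*(b)* Fix a small $\epsilon>0$. Let $r_n$ solve $\epsilon\,\Omega(r_n)=n$, keeping only the terms with $r_n>\max(1,1/s)$, and put $A=\{s-1/r_n\}$. Then $\inf A>0$, and $\sum(s-a)=\infty$ by (8). Define
$$D(w)=(1-s^2w^2)\prod_n(1-w^2/r_n^2)=\sum_{j\ge0}d_jw^{2j}.$$
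The counting function of $(r_n)$ is at most $\epsilon\,\Omega$. Splitting the following integral at $r=R\ge1$ gives
$$\sum_n\log(1+R^2/r_n^2)\le\int_1^\infty\frac{2R^2\epsilon\,\Omega(r)}{r(r^2+R^2)}\,dr\le6\epsilon\,\Omega(R).$$
Therefore
$$\sum_j|d_j|R^{2j}\le(1+s^2R^2)e^{6\epsilon\Omega(R)},\qquad R\ge1.\tag9$$

Let $K(v,u)=v^{-1/2}\sin(2\sqrt{vu})$. Its Laplace transform in $u$ is $\sqrt\pi\,\lambda^{-3/2}e^{-v/\lambda}$. On the circle $|v-1|=\delta\le1/2$ we have $|K|\le2e^{2\delta\sqrt u}$. Cauchy's estimate with $\delta=n/(2n+2\sqrt u)$ gives
$$|\partial_v^nK(1,u)|\le2(4en)^n+2(4e\sqrt u)^n,\qquad n\ge1.$$

Put $\psi(u)=\sum_jd_j\,\partial_v^{2j}K(1,u)$. By (9) with $R=16ej$,
$$|d_j|(8ej)^{2j}\le Cj^24^{-j}e^{C\epsilon j},\qquad j\ge1,$$
which is summable for small $\epsilon$. Applying (9) also with $R=4e\sqrt u$, we see that for small $\epsilon$ the series for $\psi$ is absolutely bounded by $Ce^{\omega(u)/4}$ on $[1,\infty)$ and by $C$ on $[0,1]$. Termwise integration gives
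$$\int_0^\infty\psi(u)e^{-\lambda u}du=\sqrt\pi\,\lambda^{-3/2}e^{-1/\lambda}D(1/\lambda),\qquad\lambda>0.$$
Thus $\psi\ne0$, and its transform vanishes at $s$ and at every $1/r_n$.

We may assume $u_0=\log x_0\ge1$. Define $f$ by $f(e^u)\,d\mu(u)=e^{-su}\psi(u-u_0)\,du$ for $u\ge u_0$, and set $f=0$ elsewhere on $\mathbb R$. The domination hypothesis makes this possible and gives
$$\|f\|^2\le C\int_{u_0}^\infty\psi(u-u_0)^2e^{-\omega(u)}du<\infty.$$
This nonzero $f$ is orthogonal to $V(A)$. □

## 5 The rate of capture

In this section $\nu$ has a density satisfying
$$p(x)\asymp(1+|x|)^{-\alpha-1}\quad\text{on }\mathbb R.\tag{10}$$
Every exponent in $(-1/2,\alpha/2)$ is then admissible, and we extend Definition 1 to that range. Put
$$N(A)=\sum_{a\in A}\sin\frac{\pi(2a+1)}{\alpha+1}\in[0,\infty].$$
For $A\subset(0,\alpha/2)$ this is comparable to the sum in Theorem 1.

**Theorem 3** (Exact rate). *Assume (10). Let $z$ be a non-constant real rational function that is bounded on $\mathbb R$ and has only simple poles. Let $\theta\in(0,\pi/2]$ be the smallest angle between the real axis and a ray from $0$ to a pole.*

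(a) *For every $A\subset(-1/2,\alpha/2)$, with constants depending only on $p$ and $z$,*
$$1-\kappa_A(z)\asymp(1+N(A))^{-(\alpha+1)\theta/\pi}.$$

(b) *Let $\nu$ be Student's $t_\alpha$, let $S(x)=(\alpha+1)x/(\alpha+x^2)$ be its location score, and put $g(A)=\kappa_A(S)$. There is $K_\alpha\in(0,\infty)$ such that*
$$1-g(A)=(K_\alpha+o(1))\,N(A)^{-(\alpha+1)/2}\qquad\text{as }N(A)\to\infty,$$
*uniformly over finite $A\subset(-1/2,\alpha/2)$. For the Cauchy law, $K_1=4/\pi^2$.*

The proof shifts the Mellin frequency by a multiple of $\log N(A)$. After this shift the approximating spaces converge to one limit, whatever the exponents were.

### 5.1 The limit space

Put $\beta=(\alpha+1)/2$ and $c=(\alpha-1)/4$, the width and midpoint of the admissible interval. Let $H$ be the complex space $L^2(\mathbb R,\,p(e^u)e^udu)$. By (10), the weight $e^{-2cu}\operatorname{sech}(\beta u)$ defines an equivalent inner product $\langle\cdot,\cdot\rangle_0$ on $H$.

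For $-1/2<\operatorname{Re}a<\alpha/2$ write $e_a(u)=e^{au}$ and $\zeta_a=e^{i\pi(a-c)/\beta}$, so that $\operatorname{Re}\zeta_a>0$. The Laplace transform of the hyperbolic secant gives
$$\langle e_a,e_{a'}\rangle_0=\frac{\pi/\beta}{\cos\frac{\pi(a+\overline{a'}-2c)}{2\beta}}=\frac{2\pi}\beta\,\frac{\sqrt{\zeta_a}\,\overline{\sqrt{\zeta_{a'}}}}{\zeta_a+\overline{\zeta_{a'}}}.$$
The $e_a$ span a dense subspace of $H$, and the $e^{-\zeta_at}$ span a dense subspace of $L^2(0,\infty)$. Hence
$$(Je_a)(t)=(2\pi\zeta_a/\beta)^{1/2}e^{-\zeta_at}$$
extends to a unitary map from $(H,\langle\cdot,\cdot\rangle_0)$ onto $L^2(0,\infty)$. For real $a$ we have $|\zeta_a|=1$, and $N(A)=\sum_{a\in A}\operatorname{Re}\zeta_a$.

We use the following classical formula. If $Q$ projects $L^2(0,\infty)$ onto the orthogonal complement of finitely many distinct exponentials $e^{-\lambda t}$, then
$$\langle Qe^{-\zeta t},e^{-\zeta't}\rangle=\frac{B(\zeta)\overline{B(\zeta')}}{\zeta+\overline{\zeta'}},\qquad B(\zeta)=\prod_\lambda\frac{\zeta-\lambda}{\zeta+\bar\lambda}.\tag{11}$$
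It follows by projecting out one exponential at a time.

For finite $A$ with $N=N(A)>1$, set
$$X_A=\operatorname{span}\{e_a:a\in A\},\qquad T=\frac\beta\pi\log N,\qquad X_\infty=J^{-1}L^2(0,2).$$
Let $U_T$ be multiplication by $e^{-iTu}$, which is unitary for both inner products. Let $\Pi_A$ and $\Pi_\infty$ be the projections onto the orthogonal complements of $X_A$ and $X_\infty$, taken in the original inner product of $H$.

**Lemma 5** (Limit space). *As $N(A)\to\infty$, $U_T\Pi_AU_T^{-1}\to\Pi_\infty$ strongly. For fixed $a_0\in(-1/2,\alpha/2)$ and all $\sigma\ge-T$,*
$$\|\Pi_Ae_{a_0+i(T+\sigma)}\|\le C\exp\big(-\tfrac12e^{-\pi\sigma/\beta}\operatorname{Re}\zeta_{a_0}\big).\tag{12}$$

*Proof.* Since $\zeta_{a-iT}=N\zeta_a$, the space $JU_TX_A$ is spanned by the functions $e^{-N\zeta_at}$. Up to a unimodular constant, the corresponding product in (11) is
$$\prod_{a\in A}\Big(1-\frac{2\zeta\operatorname{Re}\zeta_a}{N+\zeta\zeta_a}\Big).$$
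For fixed $\zeta$ this tends to $e^{-2\zeta}$, because $\sum\operatorname{Re}\zeta_a=N$. So the right side of (11) tends to $\int_2^\infty e^{-(\zeta+\overline{\zeta'})t}dt$.

Weak convergence of orthogonal projections to an orthogonal projection implies strong convergence. Thus, along any sequence with $N\to\infty$, the $\langle\cdot,\cdot\rangle_0$-projections $P_n^0$ onto $U_TX_A$ converge strongly to the $\langle\cdot,\cdot\rangle_0$-projection $P^0$ onto $X_\infty$.

We transfer this to the projections $P_n$ and $P$ for the original inner product, by the usual argument for Mosco convergence [10]. Let $x$ be a weak limit point of $P_nf$. From $P_n^0P_nf=P_nf$ we get $P^0x=x$, so $x\in X_\infty$. For $v\in X_\infty$, passing to the limit in $\langle f-P_nf,P_n^0v\rangle=0$ gives $\langle f-x,v\rangle=0$. Hence $x=Pf$. So $P_n\to P$ weakly, and therefore strongly.

For (12), let $\zeta=\zeta_{a_0+i(T+\sigma)}=\zeta_{a_0}e^{-\pi\sigma/\beta}/N$, so that $|\zeta|\le1$. Then
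$$\prod_{a\in A}\Big|\frac{\zeta-\zeta_a}{\zeta+\overline{\zeta_a}}\Big|^2=\prod_{a\in A}\Big(1-\frac{4\operatorname{Re}\zeta\operatorname{Re}\zeta_a}{|\zeta+\overline{\zeta_a}|^2}\Big)\le e^{-N\operatorname{Re}\zeta}.$$
Now apply (11) and the equivalence of the norms, noting that $\|e_{a_0+i\tau}\|_0$ does not depend on $\tau$. □

### 5.2 From the Mellin transform to the error

**Proposition 1** (Half-line asymptotics). *Let $f=\int_{\mathbb R}M(\tau)e_{a_0+i\tau}\,d\tau$, where $a_0\in(-1/2,\alpha/2)$, $M$ is continuous, and $M(-\tau)=\overline{M(\tau)}$. Suppose that*
$$M(\tau)=e^{-\vartheta\tau}\Big(\sum_{j=1}^kd_je^{-i\tau u_j}+o(1)\Big),\qquad\tau\to+\infty,$$
*with $\vartheta>0$, $k\ge1$, nonzero $d_j$, and distinct real $u_j$. Then the vectors*
$$y_j=\int_{\mathbb R}e^{-(\vartheta+iu_j)\sigma}\,\Pi_\infty e_{a_0+i\sigma}\,d\sigma$$
*are linearly independent. As $N\to\infty$, uniformly over finite $A$,*
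$$N^{(\alpha+1)\vartheta/\pi}\|\Pi_Af\|^2=2\Big\|\sum_jd_je^{-iTu_j}y_j\Big\|^2+o(1).\tag{13}$$

*Proof.* The bound (12) passes to the limit, so the integrals defining $y_j$ converge in norm. Let $f_+$ be the part of the integral for $f$ over $\tau>0$. Then
$$e^{\vartheta T}U_T\Pi_Af_+=\int_{-T}^\infty e^{\vartheta T}M(T+\sigma)\,U_T\Pi_AU_T^{-1}e_{a_0+i\sigma}\,d\sigma .$$
The norm of the integrand is at most $Ce^{-\vartheta\sigma}$ times the right side of (12), and this product is integrable on $\mathbb R$. By Lemma 5 and dominated convergence, the integral equals $Y_T+o(1)$, where $Y_T=\sum_jd_je^{-iTu_j}y_j$.

Because the exponents are real, $\Pi_A$ commutes with conjugation. Since $f=2\operatorname{Re}f_+$,
$$e^{2\vartheta T}\|\Pi_Af\|^2=2\|Y_T\|^2+2\operatorname{Re}\int e^{2iTu}Y_T(u)^2p(e^u)e^u\,du+o(1).$$
The integral tends to zero by the Riemann–Lebesgue lemma, applied to each product $y_jy_l$. As $e^{2\vartheta T}=N^{(\alpha+1)\vartheta/\pi}$, this proves (13) along every sequence with $N\to\infty$, and hence uniformly.

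For $v\in H$ we have $v-\Pi_\infty v\in X_\infty$, so $J\Pi_\infty v=Jv$ on $(2,\infty)$. Put $b_j=\beta(\vartheta+iu_j)/\pi$. The substitution $r=e^{-\pi\sigma/\beta}$ gives
$$(Jy_j)(t)=(2\beta/\pi)^{1/2}\,\Gamma(b_j+\tfrac12)\,\zeta_{a_0}^{-b_j}\,t^{-b_j-1/2},\qquad t>2.\tag{14}$$
These are nonzero multiples of distinct powers of $t$, so the $y_j$ are linearly independent. □

*Proof of Theorem 3.* *(a)* Partial fractions over the poles $\xi$ give
$$z(x)-z(0)=\sum_\xi c_\xi\big[(1-x/\xi)^{-1}-1\big],\qquad c_{\bar\xi}=\overline{c_\xi}\ne0 .$$
Fix $0<a_0<\min(1,\alpha/2)$ and write $a=a_0+i\tau$. Mellin inversion gives
$$\frac y{1+y}=\frac12\int_{\mathbb R}\frac{y^a}{\sin\pi a}\,d\tau,\qquad|\arg y|<\pi.$$
Hence $f(u)=z(e^u)-z(0)$ has the form required in Proposition 1, with
$$M(\tau)=-\frac1{2\sin\pi a}\sum_\xi c_\xi(-1/\xi)^a .$$

As $\tau\to+\infty$, a pole $\xi=re^{-i\phi}$ with $0<\phi<\pi$ contributes $ic_\xi r^{-a}e^{i\phi a}(1+o(1))$. Its conjugate contributes $O(e^{-\pi\tau})$. The hypothesis on $M$ therefore holds with $\vartheta=\theta_+$, the least such $\phi$. The $u_j$ are the logarithms of the moduli of the poles on that ray.

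By linear independence, the norm on the right of (13) lies between two positive constants. The squared error on the positive half-line is thus of order $N^{-(\alpha+1)\theta_+/\pi}$ for large $N$. Reflection gives the same statement on the negative half-line with an angle $\theta_-$, and $\theta=\min(\theta_+,\theta_-)$.

To account for the constant function, let $V_0(A)=\operatorname{span}\{|x|^a\mathbf 1_{\{\pm x>0\}}:a\in A\}$. The squared distance from $z-z(0)$ to $V_0(A)$ is the sum of the two half-line errors. Moreover,
$$V_0(A)\subset V(A)\subset V_0(A\cup\{0\}),\qquad 0\le N(A\cup\{0\})-N(A)\le1.\tag{15}$$
This proves (a) for finite $A$ with $N(A)\ge N_0$, where $N_0$ is a constant. If $N(A)<N_0$, the upper bound is trivial, and the lower bound follows by enlarging $A$ until $N_0\le N\le N_0+1$. Infinite sets follow by taking limits over finite subsets.

*(b)* The poles of $S$ are $\pm i\sqrt\alpha$. On each half-line $k=1$ and $\vartheta=\pi/2$, so the right side of (13) has the positive limit $2|d_1|^2\|y_1\|^2$. By (15), the constant function does not affect the asymptotics. This proves the existence of $K_\alpha$.

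For the Cauchy law, $\beta=1$, $c=0$, and $p(e^u)e^u$ is a constant multiple of $\operatorname{sech}u$. The score is odd and $S(e^u)=\operatorname{sech}u$. Hence
$$1-g(A)=\frac{\|\Pi_A\operatorname{sech}\|_0^2}{\|\operatorname{sech}\|_0^2},\qquad\|\operatorname{sech}\|_0^2=\frac\pi2 .$$
Since $\operatorname{sech}u=\frac12\int\operatorname{sech}(\pi\tau/2)e^{i\tau u}d\tau$, Proposition 1 applies with $a_0=0$, $d_1=1$ and $u_1=0$. The two inner products are proportional, so $Jy_1$ vanishes on $(0,2)$. By (14) it equals $(2/\pi)^{1/2}t^{-1}$ on $(2,\infty)$. Thus $\|y_1\|_0^2=1/\pi$, and $K_1=(2/\pi)/(\pi/2)=4/\pi^2$. □

## 6 Consequences

**Corollary 1** (A threshold within regular variation). *Let $0<\eta<1$, fix a sign, and let $\nu$ have a density comparable to $|x|^{-\alpha-1}\exp(\pm(\log|x|)^\eta)$ for large $|x|$. The equivalence in Theorem 1 holds for all $A\subset(0,\alpha/2)$ with $\inf A>0$ if and only if $\eta<1/2$.*

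*Proof.* Both tails are comparable to $x^{-\alpha}\exp(\pm(\log x)^\eta)$. For $\eta<1/2$ apply Theorem 1. Otherwise apply Theorem 2 with $\omega(u)=\sqrt u$, using (a) for the minus sign and (b) for the plus sign. □

The boundary case of [14] therefore cannot be decided from the tail index and the exponents alone.

**Corollary 2** (Optimal exponents for Student laws). *For $t_\alpha$, as $m\to\infty$,*
$$\inf_{A\subset(-1/2,\,\alpha/2),\ |A|=m}\big(1-g(A)\big)\sim K_\alpha m^{-(\alpha+1)/2}.$$
*A sequence of $m$-point sets attains this asymptotic value exactly when its empirical distributions converge to the point mass at $(\alpha-1)/4$. The equispaced grid in $(0,\alpha/2)$ has loss asymptotic to $K_\alpha(\varrho_\alpha m)^{-(\alpha+1)/2}$, where*
$$\varrho_\alpha=\frac{\alpha+1}{\pi\alpha}\Big(1+\cos\frac\pi{\alpha+1}\Big)<1 .$$

*Proof.* Each summand of $N(A)$ is at most one, with equality only at $a=(\alpha-1)/4$. So $N(A)\le m$, and $N(A)/m\to1$ exactly under the stated concentration. For the grid, $N(A)/m$ is a Riemann sum with limit $\varrho_\alpha$. Now apply Theorem 3(b), using Theorem 3(a) to exclude sets with bounded $N(A)$. □

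By [14, Proposition 3], $g(A)$ is the relative efficiency of the projected-score estimator and of the corresponding local test. The best efficiency obtainable from $m$ real exponents is therefore $1-(4+o(1))/(\pi^2m)$ for the Cauchy law. For $t_3$ the least loss is of order $m^{-2}$, and the equispaced grid asymptotically loses about $1.9$ times as much.

**Skewness and centring.** The Pearson IV density proportional to
$$(1+(x-x_0)^2)^{-(\alpha+1)/2}e^{-k\arctan(x-x_0)}$$
satisfies (10), and its location score has simple poles at $x_0\pm i$. Theorem 3(a) gives the rate exponent $(\alpha+1)\operatorname{arccot}(|x_0|)/\pi$. The skewness parameter $k$ does not affect this exponent, whereas any offset between $x_0$ and the origin of the basis lowers it.

## 7 Limitations

**Tails outside (T).** Theorem 2(b) shows that the criterion fails for sufficiently heavy corrections, but it does not supply a replacement. Sharpness is proved only for $\omega$ with the regularity stated in Theorem 2.

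**Targets and constants.** Theorem 3 requires (10) and a bounded rational target with simple poles. For $\alpha\ne1$, the constant $K_\alpha$ is determined by (13), but we have no closed form for it.

**Population quantities.** All results concern exact projections. Clustered exponents produce ill-conditioned Gram matrices, and the cost of estimating those matrices from data is not analysed.

## 8 Conclusion

Under (T) and (O), the sufficient condition of [14] becomes an equivalence that needs neither symmetry nor a density: the fractional system is complete exactly when $\sum(\alpha/2-a)$ diverges. For power-law densities, a comparable sum determines how much of a bounded rational score with simple poles is left uncaptured. For Student laws this yields the exact order of the efficiency loss, the asymptotically optimal placement of the exponents and, in the Cauchy case, the leading constant.
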